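# A note on Gibbs samplers made transient by floating-point roundoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit log-concave density on $\mathbf R^3$ whose random-scan Gibbs sampler is geometrically ergodic, but becomes transient when each draw is rounded to the nearest floating-point number. This happens in every precision $N\ge3$, the exponent range being unlimited. A variant shows that the gradient condition of Breyer, Roberts, and Rosenthal (2001) cannot be weakened by any factor tending to infinity. For strongly log-concave targets with condition number $\kappa$, in dimension at least three, we show that the worst-case threshold between transience and geometric ergodicity is $\log_2\kappa+O(1)$ bits. After one coordinate is rescaled, the explicit example is transient under unbiased stochastic rounding.

## 1. Introduction.

Convergence theorems for Markov chain Monte Carlo usually describe chains on a continuum, whereas the chains which are actually run live on the floating-point numbers. This paper asks how far the two can disagree when the target is well behaved and the rounding is as accurate as possible.

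Recall that a chain with kernel $P$ and stationary distribution $\pi$ is *geometrically ergodic* if, for some $\rho<1$ and every $x$, the total variation distance $\|P^k(x,\cdot)-\pi\|$ is $O(\rho^k)$. For an irreducible aperiodic chain, it suffices (Meyn and Tweedie, 1993, Theorem 15.0.1) to find a finite function $V\ge1$, a small set $C$, and constants $\lambda<1$ and $b<\infty$ with

$$PV\le\lambda V+b\,\mathbf 1_C. \tag{1}$$

Roberts, Rosenthal, and Schwartz (1998) modelled a computer implementation by the kernel

$$\widetilde P(x,\cdot)=P(x,h^{-1}(\cdot)), \tag{2}$$

where $h$ is a roundoff function with uniformly small error. Breyer, Roberts, and Rosenthal (2001) treated the proportional errors of floating-point arithmetic,

$$\|h(x)-x\|\le\delta\|x\|. \tag{3}$$

They showed that the drift condition passes from $P$ to $\widetilde P$ if

$$\|\nabla\log V(x)\|\le K/\|x\| \tag{4}$$

and $\delta$ is less than about $(\lambda^{-1}-1)/K$. Later perturbation theory, such as Rudolf and Schweizer (2018) and Negrea and Rosenthal (2017), gives error bounds under other sufficient conditions.

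Some negative results are also known. Roberts et al. (1998) constructed a geometrically ergodic chain which is made transient by suitably chosen, arbitrarily small errors. Example 2 of Breyer et al. shows that a random walk Metropolis chain can lose geometric ergodicity under (3). Medina-Aguayo, Lee, and Roberts (2016) obtained transience from noise in the acceptance ratio.

Now, (3) allows every error to point outwards, which rounding to nearest does not do. One might therefore hope that (4) is far too strong for real rounding, or at least that real rounding cannot make a standard sampler transient. We show that both hopes fail. Our basic example is the log-concave density

$$\pi(x)\ \propto\ \Big(e^{102x_1-x_2-100x_3}+e^{127x_2-x_3-125x_1}+e^{162x_3-x_1-160x_2}+e^{-x_1-x_2-x_3}\Big)^{-1}. \tag{5}$$

We know of no earlier example of a geometrically ergodic Gibbs sampler made transient by rounding to nearest.

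Section 2 describes the rounded sampler, and Section 3 constructs an orbit along which it can escape. Section 4 treats the target (5). Section 5 shows that the constant $K$ in (4) cannot be replaced by any function of $\|x\|$ tending to infinity. Section 6 determines, up to an additive constant, the precision needed for strongly log-concave targets. Section 7 considers stochastic rounding.

**Remark.** Like Breyer et al., we study finite precision and ignore finite range. On a real machine, escape to infinity would appear as overflow. We do not claim that escape is likely in a run of realistic length started near the mode.

## 2. Gibbs samplers in floating-point arithmetic.

Throughout, $N\ge3$ is the number of fractional bits, so that $N=23$ in single precision and $N=52$ in double precision. The floating-point numbers are

$$F=\{0\}\cup\{\pm\, i\,2^e:\ i,e\in\mathbf Z,\ 2^N\le i<2^{N+1}\}.$$

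Let $h(t)$ be a point of $F$ nearest to $t$, with ties broken in any way. Applied to each coordinate, $h$ satisfies (3) with $\delta=2^{-N-1}$. For positive $z\in F$, let $\Delta(z)$ be the distance from $z$ to the next larger point of $F$. This spacing doubles at each power of two, and $\delta z<\Delta(z)\le2\delta z$.

Our targets have densities proportional to $e^{-U}$, where $U:\mathbf R^d\to\mathbf R$ is convex. The *Gibbs sampler* is $P=d^{-1}\sum_jP_j$, where $P_j$ replaces $x_j$ by a draw $Y_j$ from its conditional distribution given the other coordinates. The *rounded sampler* $\widetilde P$ of (2) stores $h(Y_j)$ instead. We regard it as a chain $\{X_k\}$ on $F^d$. Thus each draw is exact, and the only error is in storing it.

We say that a chain on $F^d$ *blows up* if, from every starting point,

* $\|X_k\|\to\infty$ almost surely, and
* the event $E=\{\liminf_k k^{-1}\log\|X_k\|>0\}$ has positive probability.

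Such a chain is transient and has no stationary distribution.

**Lemma 1.** Both $P$ and $\widetilde P$ are irreducible and aperiodic, and bounded sets are small for both. If $\mathbf P_y(E)>0$ for one $y\in F^d$ with no zero coordinate, then $\widetilde P$ blows up.

**Proof.** A convex $U$ with $e^{-U}$ integrable grows at least linearly. Hence the conditional densities are positive and jointly continuous. Consider updating the coordinates $1,\dots,d$ in order. This shows that, for $x$ in a bounded set, $P^d(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on any given ball. It also shows that $\widetilde P^d(x,\{y\})$ is bounded below, for any given $y\in F^d$ with no zero coordinate. Since moreover $\widetilde P(y,\{y\})>0$, the first statement follows.

If $\mathbf P_y(E)>0$, then $\mathbf P_x(E)$ is therefore bounded below on bounded sets. By Lévy's zero-one law, $E$ occurs almost surely on the event that some ball is visited infinitely often. The two events are disjoint, so the latter has probability zero. ∎

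We shall also use two standard facts.

**Lemma 2.** Let $Y$ have density proportional to $e^{-u}$ on $\mathbf R$, where $u$ is convex with minimiser $\tau$.

(a) For $0\le s<1$, $\ \mathbf E\,e^{s(u(Y)-u(\tau))}\le(1-s)^{-1}$.

(b) If $u$ is differentiable and $\mu$-strongly convex, then $\mathbf E(Y-\tau)^2\le1/\mu$.

**Proof.** We may take $\tau=0$ and $u(0)=0$. Convexity gives $e^{-(1-s)u(t)}\le e^{-u((1-s)t)}$, and integrating proves (a). For (b), integration by parts gives $1=\mathbf E[Yu'(Y)]\ge\mu\,\mathbf EY^2$. ∎

## 3. An escaping orbit for rounding to nearest.

Let $d=3$, and read the indices of coordinates, and of the constants

$$c_1=\tfrac{159}{103},\qquad c_2=\tfrac{99}{128},\qquad c_3=\tfrac{124}{163},$$

modulo 3. Note that $c_1\in[1.52,1.56]$ and $c_2,c_3\in[0.76,0.78]$. In our examples, the draw $Y_j$ will be close to

$$T_j(x)=x_{j-1}+\max\Big\{c_j(x_{j-1}-x_{j-2}),\ \frac{x_{j-2}-x_{j-1}}{1+c_{j+1}}\Big\}. \tag{6}$$

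Write $A(x)=\max_jx_j-\min_jx_j$.

Under (6) the coordinates can play leapfrog, with the smallest jumping past the largest. Since $c_1c_2c_3<1$, the jumps die out in exact arithmetic. Rounding can keep them alive. The difficulty is that the spacing of $F$ keeps doubling, so the jumps have to grow.

Two older observations are related to this. Powell (1973) showed that coordinate descent in three variables can cycle, for non-convex functions. Reiser and Knuth (1975) studied the drift which repeated floating-point additions and subtractions can produce under some rules for ties. No ties will occur here.

Set $z_1=1-2^{-N}$ and $z_2=1$, and for $n\ge3$ let

$$t_n=z_{n-1}+c_n(z_{n-1}-z_{n-2}),\qquad z_n=h(t_n),\qquad \Delta_n=\Delta(z_{n-1}).$$

Let $x^{(n)}\in F^3$ have $i$th coordinate $z_i$, for $i=n-2,\,n-1,\,n$.

**Lemma 3.** For all $n\ge3$, we have $\Delta_n\le z_n-z_{n-1}\le4\Delta_n$ and $A(x^{(n)})\le7\Delta_n$. Moreover, suppose that

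$$|t-T_j(x^{(n)})|<\Delta_n/50 .$$

Then replacing the $j$th coordinate of $x^{(n)}$ by $h(t)$ gives $x^{(n+1)}$ if $j\equiv n+1$, and gives $x^{(n)}$ otherwise.

**Proof.** Put $p_n=(z_{n-1}-z_{n-2})/\Delta_n$ and $q_n=(z_n-z_{n-1})/\Delta_n$, so that $t_n=z_{n-1}+c_np_n\Delta_n$. Say that step $n$ has *type* $(j,p)$ if $n\equiv j$ and $p_n=p$. We show by induction that only the following types occur.

| $j$ | $p$ | range of $c_jp$ | nearest integer |
|---|---|---|---|
| 1 | 1/2 | [0.76, 0.78] | 1 |
| 1 | 1 | [1.52, 1.56] | 2 |
| 1 | 2 | [3.04, 3.12] | 3 |
| 2, 3 | 1 | [0.76, 0.78] | 1 |
| 2, 3 | 3/2 | [1.14, 1.17] | 1 |
| 2, 3 | 2 | [1.52, 1.56] | 2 |
| 2 | 3 | [2.28, 2.34] | 2 |

Let $2^e$ be the least power of two exceeding $z_{n-1}$, and call step $n$ a *crossing* if $z_n\ge2^e$. If it is not a crossing, then $q_n$ is given by the last column, and $p_{n+1}=q_n$. In particular, the three *steady* types follow the cycle

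$$(1,2)\to(2,3)\to(3,2)\to(1,2)$$

until a crossing occurs.

Consider a crossing of steady type. The spacing just above $2^e$ is $2\Delta_n$, so $q_n$ is an integer within distance 1 of $c_np_n$. Thus $q_n$ lies in $\{3,4\}$, $\{2,3\}$ or $\{1,2\}$, according as $n\equiv1$, $2$ or $3$. Since $z_{n-1}\le2^e-\Delta_n$, the point $z_n$ is either $2^e$ or its successor in $F$, and it is $2^e$ when $q_n=1$. Finally, $p_{n+1}=q_n/2$. So the next type is one of

$$(2,\tfrac32),\quad(2,2),\quad(3,1),\quad(3,\tfrac32),\quad(1,\tfrac12),\quad(1,1).$$

From these the table leads to a steady type as follows, where each arrow is labelled by its value of $q$:

$$(1,\tfrac12)\xrightarrow{1}(2,1)\xrightarrow{1}(3,1)\xrightarrow{1}(1,1)\xrightarrow{2}(2,2)\xrightarrow{2}(3,2),$$

$$(2,\tfrac32)\xrightarrow{1}(3,1),\qquad(3,\tfrac32)\xrightarrow{1}(1,1).$$

The path from $(1,\frac12)$ starts at $2^e$ and covers 7 of the new spacings. The other paths start at most one spacing above $2^e$, and cover at most 6. As $7<2^N$, none of these steps is a crossing. Hence the next crossing is again of steady type, and it does not start from a power of two.

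Step 3 has type $(3,1)$ and starts from $z_2=1$, so the induction begins. We obtain $1\le q_n\le4$ and $p_n\le3$, which proves the first statement.

For the second statement, (6) gives $T_n(x^{(n)})=t_n$ and $T_{n+1}(x^{(n)})=t_{n+1}$. By the table, $t_n$ is at distance at least $\Delta_n/50$ from every multiple of $\Delta_n/2$. Above $z_{n-1}$, every midpoint of consecutive points of $F$ is such a multiple. Hence $h(t)=z_n$ whenever $|t-t_n|<\Delta_n/50$. Since $\Delta_{n+1}\ge\Delta_n$, this settles both $j\equiv n$ and $j\equiv n+1$.

In the remaining case,

$$T_{n-1}(x^{(n)})=z_{n-2}+\frac{z_n-z_{n-2}}{1+c_n}=z_{n-1}+\epsilon_n\Delta_n,\qquad \epsilon_n=\frac{q_n-c_np_n}{1+c_n}.$$

If step $n$ is not a crossing, the table gives $-0.2\le\epsilon_n\le0.28$, while $h(z_{n-1}+\epsilon\Delta_n)=z_{n-1}$ for $-\frac14<\epsilon<\frac12$. If it is a crossing, then

$$|\epsilon_n|\le\max\{0.96/2.52,\ 0.72/1.76\}<0.41.$$

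In that case $z_{n-1}$ is not a power of two, so $h(z_{n-1}+\epsilon\Delta_n)=z_{n-1}$ for $|\epsilon|<\frac12$. Both cases leave a margin greater than $1/50$. ∎

The margin in Lemma 3 grows along the orbit, so it can absorb the randomness of the draws.

**Proposition 4.** Suppose there is $B<\infty$ such that, for all large $n$ and each $j$, the draw $Y_j$ from the state $x^{(n)}$ satisfies

$$\mathbf E(Y_j-\tau)^2\le B\quad\text{for some $\tau$ with}\quad|\tau-T_j(x^{(n)})|\le\Delta_n/100 .$$

Then the rounded sampler blows up.

**Proof.** Start from $x^{(n_0)}$, with $n_0$ large. Call an update from $x^{(n)}$ *bad* if $|Y_j-T_j(x^{(n)})|\ge\Delta_n/50$. By Chebyshev's inequality, this has conditional probability at most $10^4B\Delta_n^{-2}$.

Until the first bad update, Lemma 3 shows that the chain stays at $x^{(n)}$ until coordinate $n+1$ is selected, and then moves to $x^{(n+1)}$. The expected number of such updates from $x^{(n)}$ is at most 3. So the probability that a bad update ever occurs is at most

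$$3\cdot10^4B\sum_{n\ge n_0}\Delta_n^{-2}.$$

Since $z_n-z_{n-1}\ge\Delta_n>\delta z_{n-1}$, both $z_n$ and $\Delta_n$ grow geometrically. The bound is therefore less than 1 for large $n_0$. If no update is bad, the strong law of large numbers gives $\liminf k^{-1}\log\|X_k\|\ge\frac13\log(1+\delta)$. Now apply Lemma 1. ∎

## 4. An explicit example.

Let $(\gamma_1,\gamma_2,\gamma_3)=(100,125,160)$ and $\bar x=(x_1+x_2+x_3)/3$, and put

$$m_j(x)=(\gamma_j+2)x_j-\gamma_jx_{j-1}-x_{j+1},\qquad H=\max(m_1,m_2,m_3).$$

The density (5) corresponds to the convex Lipschitz function

$$U=\log\big(e^{m_1}+e^{m_2}+e^{m_3}+e^{-3\bar x}\big).$$

We have $m_j-\bar x=\gamma_j(x_j-x_{j-1})+(x_j-x_{j+1})+(x_j-\bar x)$, and $x_j-x_{j-1}\ge A(x)/2$ for some $j$. Hence

$$H(x)-\bar x\ \ge\ 48A(x). \tag{7}$$

Thus $U\ge\max(\bar x+48A,\,-3\bar x)$, which is homogeneous of degree one and positive away from the origin. So $e^{-U}$ is integrable.

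**Lemma 5.** As a function of $x_j$, each of $H$ and $H-\bar x$ has the unique minimiser $T_j(x)$. If all coordinates of $x$ are positive, then the draws for the target (5) satisfy

$$\mathbf P\big(|Y_j-T_j(x)|\ge r\big)\le648\,e^{-r},\qquad r\ge0 .$$

**Proof.** The slopes of $m_j,m_{j-1},m_{j+1}$ in $x_j$ are $\gamma_j+2$, $-1$, $-\gamma_{j+1}$. Subtracting $\bar x$ does not change their signs. So in both cases the minimiser is the larger of the two points at which $m_j$ meets $m_{j-1}$ and $m_{j+1}$. We compute that

$$m_j-m_{j-1}=(\gamma_j+3)\big[(x_j-x_{j-1})-c_j(x_{j-1}-x_{j-2})\big],$$

because $c_j=(\gamma_{j-1}-1)/(\gamma_j+3)$. Applying this to $j$ and $j+1$ gives the two points in (6).

Let $u(t)$ be the value of $U$ when $x_j$ is replaced by $t$. Let $T=T_j(x)$, and let $H_0$ be the minimum of $H$ on this line. The slopes show that $u(t)\ge H_0+|t-T|$. At $t=T$ all coordinates are positive, so there $-3\bar x<0<H_0$ by (7). Since $u$ is 162-Lipschitz, it follows that $u(t)\le H_0+\log4+162|t-T|$. Integrating the two resulting bounds on $e^{-u}$ gives the claim. ∎

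Spectral gaps for Gibbs samplers with Lipschitz $U$ and a Poincaré inequality were obtained by Goyal, Deligiannidis, and Kantas (2025). We need convergence from every starting point, so we include a short direct argument.

**Proposition 6.** The Gibbs sampler for (5) is geometrically ergodic.

**Proof.** Write $\|\cdot\|_2$ for the norm of $L^2(\pi)$, and $B$ for constants which may change from line to line. The $P_j$ are orthogonal projections, so

$$\mathcal E(f):=\sum_j\|f-P_jf\|_2^2=3\langle f,(I-P)f\rangle .$$

Since $U$ is Lipschitz, the translations $S_vf=f(\cdot+v)$ with $\|v\|\le1$ are uniformly bounded on $L^2(\pi)$. If $v$ lies on the $j$th axis, then $S_vf-f=(S_v-I)(f-P_jf)$. Translating one coordinate at a time gives

$$\|S_vf-f\|_2^2\le B\,\mathcal E(f),\qquad\|v\|\le1 .$$

Let $\chi$ be a smooth probability density supported in the unit ball, and put $f^*=\int S_vf\,\chi(v)\,dv$. Then $\nabla f^*=-\int(S_vf-f)\nabla\chi(v)\,dv$. So both $\|f^*-f\|_2^2$ and $\|\nabla f^*\|_2^2$ are at most $B\,\mathcal E(f)$.

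Every log-concave probability density satisfies a Poincaré inequality $\mathrm{Var}_\pi(f^*)\le B\|\nabla f^*\|_2^2$ (Bobkov, 1999). Hence $\mathrm{Var}_\pi(f)\le B\,\mathcal E(f)$. As $P$ is positive semidefinite, its norm on functions of mean zero is some $\rho<1$.

Now start the exact chain from any $x$, and fix $m\le k$. Except with probability at most $(26/27)^{\lfloor m/3\rfloor}$, the coordinates $1,2,3$ are selected consecutively within the first $m$ steps. Condition on the selections up to the end of the first such block, and let $Z$ be the state at that time.

Each conditional density is at most 81, because its logarithm is 162-Lipschitz. So $Z$ has density at most $81^3$. The part of its law on $\{U\le4m\}$ therefore has density at most $Be^{4m}$ with respect to $\pi$. Also, Lemma 2(a) gives $\mathbf Ee^{U(Z)/2}\le2^me^{U(x)/2}$, which bounds the mass of the other part by Markov's inequality. Altogether,

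$$\|P^k(x,\cdot)-\pi\|\le(26/27)^{\lfloor m/3\rfloor}+(2/e^2)^me^{U(x)/2}+Be^{4m}\rho^{k-m}.$$

Take $m=\lfloor\epsilon k\rfloor$, with $\epsilon>0$ small. ∎

By Lemma 5, the hypothesis of Proposition 4 holds with $\tau=T_j(x^{(n)})$. We have therefore proved the following.

**Theorem 7.** The Gibbs sampler for the log-concave density (5) is geometrically ergodic. For every $N\ge3$, the rounded sampler blows up.

**Example.** In single precision, start from the first $x^{(n)}$ with $z_{n-1}\ge2^{34}$. There are at most $2^{23}$ indices $n$ for each value of $\Delta_n$. By Lemma 5, the probability that a bad update ever occurs is at most

$$\sum_{i\ge11}3\cdot2^{23}\cdot648\,e^{-2^i/50}<10^{-7}.$$

Otherwise the chain climbs steadily, and reaches the overflow threshold $2^{128}$ after about $10^9$ updates.

## 5. Optimality of condition (4).

We now reproduce the same orbit with targets whose drift functions almost satisfy (4). For $\nu\ge3$, let

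$$Q(x)=\Big(\sum_j\big(m_j(x)-\bar x\big)_+^{\nu}\Big)^{2/\nu}+\frac1\nu\sum_j(x_j-x_{j-1})^2 .$$

This function is non-negative, convex, positively homogeneous of degree two, and invariant under translation along $(1,1,1)$. In each single coordinate it is $\mu_0$-strongly convex, where $\mu_0=4/\nu$. By (7), it is twice continuously differentiable off the diagonal. The two invariances show that its Hessian is bounded there, and that its gradient tends to zero at the diagonal. Hence $\nabla Q$ is Lipschitz, with some constant $L_0$.

Let $T^Q_j(x)$ be the minimiser of $Q$ in the $j$th coordinate. As $\nu\to\infty$, $Q$ converges locally uniformly to $(H-\bar x)^2$. By (7) and Lemma 5, this limit has the unique minimiser $T_j(x)$. By convexity, $T^Q_j(x)\to T_j(x)$. Up to the two invariances there are only three lines in each coordinate direction, given by $x_{j-1}-x_{j-2}\in\{1,-1,0\}$, and on the last of these $T^Q_j=T_j$. So we may fix $\nu$ once and for all such that

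$$|T^Q_j(x)-T_j(x)|\le A(x)/1400\qquad\text{for all $x$ and $j$}. \tag{8}$$

Put $\eta_0=\mu_0/1000$. Both $L_0$ and $\eta_0$ are now absolute constants.

**Lemma 8.** Let $g$ be continuous and non-decreasing on $[0,\infty)$, with $g(0)=0$ and $g\not\equiv0$, and let

$$U(x)=Q(x)+\int_0^{\|x\|}g(r)\,dr. \tag{9}$$

If $\limsup_{r\to\infty}g(r)/r\le\eta_0\delta$, then the rounded sampler for $e^{-U}$ blows up.

**Proof.** Let $y$ be $x^{(n)}$ with its $j$th coordinate replaced by $T^Q_j(x^{(n)})$. By (8) and Lemma 3,

$$|y_j-T_j(x^{(n)})|\le\Delta_n/200 .$$

The coordinates of $y$ are at most $z_{n-1}+11\Delta_n$ in absolute value. Since $z_{n-1}<\Delta_n/\delta$ and $\delta\le1/16$, this gives $\|y\|\le3\Delta_n/\delta$. As $\partial_jQ(y)=0$, for large $n$ we have

$$|\partial_jU(y)|\le g(3\Delta_n/\delta)\le4\eta_0\Delta_n .$$

By strong convexity, the conditional mode $\tau$ lies within $4\eta_0\Delta_n/\mu_0<\Delta_n/200$ of $y_j$. By Lemma 2(b), $\mathbf E(Y_j-\tau)^2\le1/\mu_0$. So Proposition 4 applies. ∎

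**Theorem 9.** Let $\omega$ be any positive function with $\omega(r)\to\infty$ as $r\to\infty$. Then there is a convex $U$ on $\mathbf R^3$, with Lipschitz gradient and with $e^{-U}$ integrable, such that:

(a) the Gibbs sampler is geometrically ergodic, and satisfies (1) with a ball $C$ and a continuously differentiable $V$ for which

$$\|\nabla\log V(x)\|\le\omega(\|x\|)/\|x\|,\qquad x\ne0\,;$$

(b) for every $N\ge3$, the rounded sampler blows up.

**Proof.** Choose an increasing sequence $r_i\ge2^i$ such that $\omega(r)\ge8^{i+1}$ whenever $r^3\ge r_i$. Define $U$ by (9), with

$$g(r)=\sum_{i\ge1}2^{-i}\min(r,r_i).$$

Then $g$ is concave and unbounded, $g(r)\le r$, and $\eta(r)=g(r)/r$ decreases to zero. So (b) follows from Lemma 8.

The gradient of the second term of (9) is an average of the projections onto the balls of radii $r_i$. Hence $\nabla U$ is Lipschitz with constant $L=L_0+1$, and $\|\nabla U(x)\|\le L\|x\|$.

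For large $\|x\|$ we have $\|x\|\le U(x)\le\|x\|^3$. Concavity of $g$ then gives $U\ge\frac12\eta(\|x\|)\|x\|^2\ge\frac12\eta(U)\|x\|^2$. Convexity of $U$, with $U(0)=0$, gives $\|\nabla U\|\ge U/\|x\|$. Therefore, for large $\|x\|$,

$$\|x\|^2\le\frac{2U}{\eta(U)},\qquad\|\nabla U\|^2\ge\frac{g(U)}2. \tag{10}$$

Let $\phi(u)=\int_0^u(2+g(r))^{-1}dr$, which is concave and unbounded. Put $V_0=e^{\phi(U)}$. Fix $x$, and let $s=\phi'(U(x))\le\frac12$. By concavity,

$$V_0(y)\le V_0(x)\,e^{s(U(y)-U(x))}\qquad\text{for all }y .$$

Minimising over the $j$th coordinate lowers $U$ by at least $(\partial_jU(x))^2/(2L)$. So Lemma 2(a) gives

$$\frac{PV_0(x)}{V_0(x)}\le\frac1{3(1-s)}\sum_j\exp\Big(-\frac{s\,(\partial_jU(x))^2}{2L}\Big).$$

The right side is always at most 2. As $\|x\|\to\infty$, we have $s\to0$ and $s\,g(U)\to1$. By (10), some $j$ has $(\partial_jU)^2\ge g(U)/6$. Hence

$$\limsup_{\|x\|\to\infty}\frac{PV_0(x)}{V_0(x)}\le\frac23+\frac13e^{-1/(12L)}<1. \tag{11}$$

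Next, suppose that $r_i\le\|x\|^3\le r_{i+1}$, with $i$ large. Then $\eta(U)\ge\eta(r_{i+1})\ge2^{-i-1}$. By (10),

$$\|x\|\,\|\nabla\log V_0(x)\|\le\frac{L\|x\|^2}{U\eta(U)}\le\frac{2L}{\eta(U)^2}\le2L\cdot4^{i+1}\le\omega(\|x\|).$$

To extend this bound to all $x$, let $V=\exp\zeta(\log V_0)$. Here $\zeta$ is smooth, $0\le\zeta'\le1$, $\zeta=0$ on $[0,R]$, and $\zeta'=1$ on $[R+1,\infty)$, with $R$ large. Then $V$ satisfies the required gradient bound everywhere. Outside a bounded set it is a constant multiple of $V_0$. Since $V_0\to\infty$, (11) also holds for $V$. This gives (1) with a ball $C$, which is small by Lemma 1. ∎

Thus the rate $1/\|x\|$ in (4) is the best possible, even for reversible chains with log-concave targets, and even when $h$ is rounding to nearest.

## 6. Precision and condition number.

Say that $U$ has *condition number at most $\kappa$* if it is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $L/\mu\le\kappa$. For such targets the exact Gibbs sampler contracts relative entropy at rate $1/(\kappa d)$ (Ascolani, Lavenant, and Zanella, 2024).

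With the mode at the origin and $V=1+U-\min U$, the natural estimates in (1) and (4) have $1-\lambda$ of order $1/(\kappa d)$ and $K$ of order $\sqrt\kappa$. With these, the criterion of Breyer et al. asks for about $\frac32\log_2\kappa+\log_2d$ bits. The true threshold is lower, and does not depend on $d$.

**Theorem 10.** There is an absolute constant $B_0$ such that the following hold for $N\ge3$.

(a) If $N\ge\log_2\kappa+1$, then for every $d$, and every $U$ on $\mathbf R^d$ with condition number at most $\kappa$, the rounded sampler is geometrically ergodic.

(b) If $N\le\log_2\kappa-B_0$, then for every $d\ge3$ there is such a $U$ for which the rounded sampler blows up.

**Proof.** For (a), we add a rounding term to the usual estimate for random coordinate descent (cf. Nesterov, 2012). Let $x^*$ minimise $U$, and assume that $U(x^*)=0$. Fix $x\in F^d$, and let $\tau_j$ be the mode of $Y_j$. Then

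$$|h(Y_j)-\tau_j|\le\delta|\tau_j|+2|Y_j-\tau_j| .$$

After an update of coordinate $j$, the value of $U$ exceeds its minimum on that line by at most $\frac L2(h(Y_j)-\tau_j)^2$. By Lemma 2(b), its expectation is therefore at most

$$U(x)-\frac{(\partial_jU(x))^2}{2L}+L\delta^2\tau_j^2+4\kappa .$$

Strong convexity gives $|\tau_j-x_j|\le|\partial_jU(x)|/\mu$ and $\|x-x^*\|\le\|\nabla U(x)\|/\mu$. Hence

$$\sum_j\tau_j^2\le\big(\|x^*\|+2\|\nabla U(x)\|/\mu\big)^2\le3\|x^*\|^2+6\|\nabla U(x)\|^2/\mu^2 .$$

The hypothesis says that $\delta\kappa\le\frac14$, so $6L\delta^2/\mu^2\le3/(8L)$. Average over $j$, and use $\|\nabla U\|^2\ge2\mu U$. For some finite $b$, this gives

$$\widetilde PU\le U-\frac{\|\nabla U\|^2}{8Ld}+b\le\Big(1-\frac1{4\kappa d}\Big)U+b .$$

So $\widetilde P$ satisfies a condition of the form (1), with $V=1+U$ and a bounded set $C$. Lemma 1 completes the proof of (a).

For (b), apply Lemma 8 with $g(r)=\eta_0\delta r$. If $d>3$, add $\frac12\sum_{j>3}x_j^2$ to $U$. The first three coordinates then follow the same chain as before, updated at rate $3/d$. The condition number is at most $2^{N+1}(L_0+1)/\eta_0$. So we may take $B_0=1+\log_2((L_0+1)/\eta_0)$. ∎

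## 7. Stochastic rounding.

Suppose that $t$ lies between consecutive grid points $l<r$. *Stochastic rounding* returns $r$ with probability $(t-l)/(r-l)$, and $l$ otherwise. It is unbiased, and is a common remedy for systematic roundoff error (Croci et al., 2022). Zhang, Wilson, and De Sa (2022) showed that its extra variance can spoil the accuracy of a Langevin sampler. For the Gibbs sampler it can destroy recurrence, because the maps (6) turn any spread among the coordinates into outward motion.

**Theorem 11.** Let $\pi$ be given by (5). The Gibbs sampler for the density proportional to $\pi(x_1,x_2,\sqrt2\,x_3)$ is geometrically ergodic. For every $N\ge3$, it blows up when each draw is stochastically rounded to $F$.

**Proof.** Multiply the third coordinate by $\sqrt2$. The exact chain becomes that of Proposition 6. The rounded chain becomes the Gibbs sampler for $\pi$, with its coordinates stochastically rounded to the grids $F$, $F$ and $\sqrt2F$. Call its kernel $\widehat P$.

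Put $f(t)=1/\max(t,1)$ and $W(x)=\sum_jf(x_j)$. Let $x$ be a grid point with $s=\min_jx_j\ge4$. Write $T_j=T_j(x)$, and

$$D=\frac1{\min_jx_j}-\frac1{\max_jx_j},\qquad\Gamma=\sum_j\Big(\frac1{x_{j-1}}-\frac1{T_j}\Big).$$

By (6), $T_j\ge x_{j-1}$, so every term of $\Gamma$ is non-negative. Also $T_j\ge\frac23x_{j-1}+\frac13x_{j-2}$. By convexity of $1/t$, the $j$th term is therefore at least $\frac13(1/x_{j-1}-1/x_{j-2})_+$. These positive parts sum to $D$. Hence

$$\Gamma\ge\frac D3,\qquad\sum_j\Big|\frac1{T_j}-\frac1{x_j}\Big|\le\Gamma+2D. \tag{12}$$

Let $f_j(t)$ be the mean value of $f$ after $t$ is rounded to the $j$th grid. This is the piecewise linear interpolant of $f$ on that grid. If $l\le T_j\le r$ are the neighbouring grid points, then

$$f_j(T_j)-\frac1{T_j}=T_j\Big(\frac1l-\frac1{T_j}\Big)\Big(\frac1{T_j}-\frac1r\Big).$$

Each bracket on the right is at most $2^{-N}/T_j\le1/(8T_j)$. Since the grid point $x_j$ is not in $(l,r)$, one of the brackets is also at most $|1/T_j-1/x_j|$. Using (12), we obtain

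$$\sum_j\big(f_j(T_j)-f(x_j)\big)\le-\Gamma+\frac{\Gamma+2D}8\le-\frac D{24}.$$

On $[s/2,\infty)$, the function $f_j$ has Lipschitz constant at most $16/s^2$, and everywhere $0\le f_j\le1$. Since $T_j\ge s$, Lemma 5 gives $\mathbf Ef_j(Y_j)\le f_j(T_j)+B/s^2$ for an absolute constant $B$. Thus

$$\widehat PW(x)\le W(x)-\frac D{72}+\frac B{s^2}.$$

Only finitely many quotients of elements of $F$ lie in $[\frac14,4]$, and all of them are rational. So $x_3/x_1$ is bounded away from 1, and $D\ge\theta/s$ for some $\theta>0$ depending only on $N$. Since $W(x)\le3/s$, there are $\rho<1$ and $s_0\ge4$ such that

$$\widehat PW\le\rho W\qquad\text{on the set }\{\min_jx_j\ge s_0\}.$$

Let $\sigma$ be the exit time from this set. Then $\rho^{-(k\wedge\sigma)}W(X_{k\wedge\sigma})$ is a non-negative supermartingale. Outside the set we have $W\ge1/s_0$, so $\mathbf P_x(\sigma<\infty)\le s_0W(x)$. This is less than 1 when $\min_jx_j>3s_0$.

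On $\{\sigma=\infty\}$, the sequence $\rho^{-k}W(X_k)$ is almost surely bounded, so every coordinate grows exponentially. The proof of Lemma 1 applies unchanged to stochastic rounding, and shows that the chain blows up. ∎
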